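\documentclass[11pt]{article}
\usepackage{fullpage,times,url,natbib,amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
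\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Implicit Bias of Benign Overfitting at the Optimal Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For inputs made of a low-dimensional head and a high-dimensional tail, Shamir proved that the min-norm predictor asymptotically minimizes a weighted square loss, and the max-margin predictor a weighted squared hinge loss. With $m$ examples in dimension $d$, his analysis asks for $d\gg m^3\log d$ even when the tail is Gaussian, and he left milder scalings as an open question. We identify the condition that governs this implicit bias. Granted a standard bound on the tail covariance, and up to a factor of two in the sample size, the characterization holds for all regular problems with a given tail if and only if the inverse Gram matrix of the normalized tails has trace $(1+o_P(1))m$. We need no Gaussianity, no independence between coordinates, no model for the labels and no bound on the condition number, and the head may have any dimension $k=o(m)$. We then show that the trace condition can be verified from pairwise angles alone. For tails whose marginals have $q\geq 2$ bounded moments, this yields the sharp threshold $d\gg m^{\max\{1,4/q\}}$, with no logarithmic factor. Under further moment and curvature conditions we obtain the rate $k/m+m/d$, for misspecified regression and noisy classification alike.
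\end{abstract}

\section{Introduction}

A predictor that fits its training data exactly minimizes many different empirical losses at once. In general it can be consistent for only one of them, so whether its overfitting is benign depends on which one that is. \citet{shamir} identified this loss for linear predictors on inputs $\bx=(\bx_{|k},\bx_{|d-k})$, where the \emph{head} $\bx_{|k}$ has fixed dimension $k$ and the \emph{tails} $\bx_{|d-k}$ of different examples are nearly orthogonal. His main theorems say that the tail of the learned predictor has a vanishing effect on test predictions, and that its head asymptotically minimizes
\begin{equation}\label{eq:intro}
\bv\mapsto\E\left[\frac{(y-\bx_{|k}^\top\bv)^2}{\norm{\bx_{|d-k}}^2}\right]\quad\text{(regression)},\qquad
\bv\mapsto\E\left[\frac{[1-y\bx_{|k}^\top\bv]_+^2}{\norm{\bx_{|d-k}}^2}\right]\quad\text{(classification)}.
\end{equation}

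These theorems allow arbitrary dependence between the head, the tail and the label. The price is a very strong orthogonality assumption: $m\norm{E}\to0$ in probability, where $m$ is the sample size and $E$ is the off-diagonal part of the Gram matrix of the tails. For Gaussian tails he verifies it when $d\gg m^3\log d$, and he asks whether a milder scaling is enough. As we discuss below, later work reached $d\gg m$ under Gaussianity, or under assumptions that make the Gram matrix well conditioned.

In this paper we answer the question for general distributions. Let $\bu=\bx_{|d-k}/\norm{\bx_{|d-k}}$ be the direction of the tail, let $S=\E[\bu\bu^\top]$, and let $G_n$ be the Gram matrix of $n$ independent copies of $\bu$. In informal terms, we prove the following.
\begin{itemize}[leftmargin=*]
\item If $\frac{1}{2m}\Tr(G_{2m}^{-1})\to1$ in probability and $k=o(m)$, then the learned predictor competes in weighted loss with any predictor of norm $o(\sqrt m)$, including ones that use the tail. If also $m\norm{S}\to0$, which is the normalized form of Shamir's covariance assumption, then his characterization holds (\thmref{thm:main}).
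\item Both conditions are needed. For \emph{every} tail distribution that violates one of them at sample size $m$, there is a regression problem on which the characterization fails (\thmref{thm:converse}).
\item Given $m\norm{S}\to0$, the trace condition follows from $\log (m)\cdot\max_{i\neq j}|\bu_i^\top\bu_j|\to0$ in probability. Thus the spectral norm in Shamir's assumption can be replaced by the largest entry, and the factor $m$ by $\log m$. The trace condition also follows from $m^2\E|\bu_1^\top\bu_2|^q\to0$ for any one $q$ (\thmref{thm:pair}). This gives the sharp threshold $d\gg m^{\max\{1,4/q\}}$ for tails with $q$ moments (Corollary~\ref{cor:threshold}).
\item Under moment and curvature conditions, the excess weighted loss is $O_P((k+\norm{\bv^*}^2)/m+m\norm{S})$, where $\bv^*$ is the minimizer in \eqref{eq:intro} (\thmref{thm:rate}).
\end{itemize}

\secref{sec:prelim} sets up a common framework for regression and classification. \secref{sec:main} contains the characterization and its converse, \secref{sec:dimension} turns them into conditions on the dimension, and \secref{sec:discussion} lists what remains open. Proofs are collected in Appendix~\ref{app:proofs}.

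\subsection{Related Work}

For well-specified regression, \citet{bartlett} characterized benign overfitting through effective ranks of the covariance, and \citet{tsigler} reduced the analysis to the condition number of the tail Gram matrix. \citet{lecue} and \citet{gavrilopoulos} obtained sharp bounds under weak moment assumptions, using Dvoretzky--Milman theorems that make this matrix nearly a multiple of the identity. The latter paper also treats some misspecified regression problems. \citet{adamczak} and \citet{barzilai} study well-specified regression with other norms. Sufficient conditions for benign overfitting of the max-margin classifier, again based on the Dvoretzky--Milman theorem, have been announced \citep{seminar}; we know that work only from its abstract.

Apart from \citet{shamir}, the results closest to ours are those of \citet{zhou22,zhou23}. The first of these papers proves consistency for the square and squared hinge losses at the optimal scaling, for Gaussian inputs and multi-index labels. The second treats the weighted square loss when the tail is an independent Gaussian vector multiplied by a function of the head. Both rely on the Gaussian minimax theorem. From them and from \citet{koehler} we take the plan of combining a norm bound with a generalization bound whose leading constant is one. \citet{koehler} and \citet{zhou23} ask for non-Gaussian versions of such generalization bounds, and \lemref{lem:gen} provides an asymptotic one for the Euclidean norm.

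Gram matrices of heavy-tailed vectors were studied by \citet{guedon}, \citet{tikhomirov18} and \citet{gavrilopoulos}, under moment bounds on all one-dimensional marginals. With more than four moments, such estimates give $\norm{G_m-I}\to0$ when $d\gg m$, and in that case one could also improve the scaling by refining Shamir's perturbation argument. Our contribution lies beyond that case: a condition that is necessary as well as sufficient, that tolerates ill-conditioned Gram matrices, and that can be checked from pairs of examples. We know of no earlier result with these features, nor of an earlier determination of the exact threshold for $2<q\leq4$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} The distribution, the sample size $m$ and the head dimension $k$ all depend on $d$, and limits are taken as $d\to\infty$. We always assume $m\to\infty$, and ``constant'' means independent of $d$. We write $X\leq Y+o_P(1)$ if $[X-Y]_+\toP0$. An event holds \emph{with high probability} if its probability tends to $1$. The spectral, Frobenius and nuclear norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The average over the training set is $\hat\E$. When we evaluate a learned predictor, $\E$ is over a fresh example only.

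\textbf{Interval constraints.} Each label $y$ specifies a nonempty closed interval $I(y)\subseteq\reals$. Given $m$ i.i.d.\ examples, we study
\[
\hat\bw=\arg\min\left\{\norm{\bw}~:~\bx_i^\top\bw\in I(y_i)\text{ for all }i\leq m\right\}.
\]
The choice $I(y)=\{y\}$ gives the min-norm predictor for regression. The choice $I(y)=\{t:yt\geq1\}$, with $y=\pm1$, gives the max-margin predictor for classification.

\textbf{The weighted loss.} We assume $\rho:=\norm{\bx_{|d-k}}>0$ almost surely, and rescale each example to
\[
\ba=\bx_{|k}/\rho,\qquad \bu=\bx_{|d-k}/\rho,\qquad C=I(y)/\rho.
\]
For $\bw=(\bv,\bz)$, the constraint becomes $\ba^\top\bv+\bu^\top\bz\in C$. The \emph{residual} $r_\bw$ is the number of least absolute value with $\ba^\top\bv+\bu^\top\bz+r_\bw\in C$. We put
\[
L(\bw)=\E[r_\bw^2],\qquad L_B(\bw)=\E[\min\{r_\bw^2,B^2\}],\qquad g(\bv)=L((\bv,\bzero)).
\]
For regression and classification, $g$ is the function in \eqref{eq:intro}.

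\textbf{The Gram matrix.} Let $U$ have columns $\bu_1,\ldots,\bu_n$, and let $G=G_n=U^\top U$. Let $\ell_i$ be the squared length of the projection of $\bu_i$ on the span of the other columns. Conditioning on those columns shows that $\E[\ell_i]\leq n\norm{S}$. It is standard that $(G^{-1})_{i,i}=1/(1-\ell_i)\geq 1$ when $G$ is invertible. When $G$ is singular we regard these entries as infinite. We will often use the positive semidefinite matrix $A=A_n=G+G^{-1}-2I$, which satisfies
\begin{equation}\label{eq:A}
A_{i,i}=(G^{-1})_{i,i}-1=\ell_i\,(G^{-1})_{i,i},\qquad \norm{UG^{-1}\bb-U\bb}^2=\bb^\top A\bb\quad\text{for all }\bb\in\reals^n.
\end{equation}
Finally, $\Tr(S)=1$ implies $\E[(\bu_1^\top\bu_2)^2]=\Tr(S^2)\leq\norm{S}$ and $\norm{S}\geq1/(d-k)$.

\section{Linear Regression and Classification}\label{sec:main}

\subsection{A Deterministic Perturbation Bound}

Fix $\bv\in\reals^k$ and write $r=r_{(\bv,\bzero)}$. The function $t\mapsto\dist(t,C)^2$ is convex, and its derivative is $2$-Lipschitz and equals $-2r$ at $\ba^\top\bv$. Hence its Bregman divergence
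\[
D(\bdelta)=\dist(\ba^\top(\bv+\bdelta),C)^2-r^2+2r\,\ba^\top\bdelta
\]
lies in $[0,(\ba^\top\bdelta)^2]$. For regression it equals $(\ba^\top\bdelta)^2$.

\begin{theorem}\label{thm:det}
Suppose $\bu_1,\ldots,\bu_m$ are linearly independent. Let $\br\in\reals^m$ list the residuals of $(\bv,\bzero)$, and let $\kappa=m^{-1/2}\sup_{\norm{\bff}=1}\sum_i|\bu_i^\top\bff|$. Then $\hat\bw$ exists, and $\hat\bdelta=\hat\bw_{|k}-\bv$ satisfies
\[
\left(\hat\E\sqrt{D(\hat\bdelta)}\right)^2\leq(1+\kappa^2)\left(\frac{\norm{\bv}^2+\br^\top A_m\br}{m}+2\,\hat\E[r\ba]^\top\hat\bdelta\right).
\]
\end{theorem}

The factor $\kappa$ is harmless, since $\E[\kappa]\leq2+\sqrt{m\norm{S}}$ for every distribution (see Appendix~\ref{app:rate}). The departure from orthogonality therefore enters only through $\br^\top A_m\br$, which is a quadratic form at a \emph{single} vector.

Let us indicate why a trace controls this form. If the $r_i$ had independent random signs, its mean would be $\sum_ir_i^2A_{i,i}$. They do not, since the labels may depend on the tails in any way. We therefore add a ghost sample of size $m$ and ask the tail to fit the \emph{negated} residuals there. Exchanging real and ghost examples now supplies the random signs. This is the reason $G_{2m}$ appears below.

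\subsection{Asymptotic Characterization of the Min-norm and Max-margin Predictors}

\begin{assumption}\label{as:main}
There is a deterministic reference predictor $\bw^\circ\in\reals^d$, with residual $r=r_{\bw^\circ}$, such that:
\begin{enumerate}
\item $k/m\to0$ and $\norm{\bw^\circ}^2/m\to0$.
\item $\frac{1}{2m}\Tr(G_{2m}^{-1})\toP1$.
\item $r^2$ is uniformly integrable: $\lim_{M\to\infty}\sup_d\E[r^2\mathbf{1}(|r|>M)]=0$.
\item Either $\E[r^2\mid\bu]$ is bounded by a constant, or $\max_i(G_{2m}^{-1})_{i,i}=O_P(1)$.
\end{enumerate}
\end{assumption}

Conditions 3 and 4 are automatic when $r$ is bounded. Nothing else is assumed about the head or the label.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, $\hat\bw$ exists with high probability, and the following hold for every constant $B$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{\hat\bw}^2/m\leq L(\bw^\circ)+o_P(1)$ and $L_B(\hat\bw)\leq L(\bw^\circ)+o_P(1)$.
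\item If $m\norm{S}\to0$, then
\[
\E\left[\frac{(\bx^\top\hat\bw-\bx_{|k}^\top\hat\bw_{|k})^2}{\rho^2}\right]\toP0\qquad\text{and}\qquad L_B((\hat\bw_{|k},\bzero))\leq L(\bw^\circ)+o_P(1).
\]
\item $L_B$ can be replaced by $L$ in (a) or (b) whenever the predictor $\bw$ in question, $\hat\bw$ or $(\hat\bw_{|k},\bzero)$, satisfies
\begin{equation}\label{eq:mom}
L(\bw)<\infty\qquad\text{and}\qquad \E[r_\bw^4]\leq O_P(1)\cdot(1+L(\bw))^2.
\end{equation}
\end{enumerate}
In particular, if (b) and (c) apply to $(\hat\bw_{|k},\bzero)$ with $\bw^\circ=(\bv^\circ,\bzero)$ and $g(\bv^\circ)-\inf g\to0$, then
\[
g(\hat\bw_{|k})-\inf_\bv g(\bv)\toP0.
\]
\end{theorem}

By (a), the unweighted quantity $\E[(\bx^\top\hat\bw-\bx_{|k}^\top\hat\bw_{|k})^2]$ also vanishes as soon as $m\norm{\E[\bx_{|d-k}\bx_{|d-k}^\top]}\to0$. For regression, \citet{shamir} needs $m^2$ in place of $m$ here.

\begin{remark}\label{rem:mom}
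Suppose $\E[r_{\bzero}^4]$ is bounded, and note that $|r_{(\bv,\bzero)}|\leq|r_\bzero|+|\ba^\top\bv|$. Then \eqref{eq:mom} holds for $(\hat\bw_{|k},\bzero)$ if $\E\norm{\ba}^4$ is bounded and $\norm{\hat\bw_{|k}}=O_P(1)$. Alternatively, suppose that for a constant $\tau$,
\begin{equation}\label{eq:L4}
\E[(\ba^\top\bv)^4]\leq\tau^4\left(\E[(\ba^\top\bv)^2]\right)^2<\infty\quad\text{for all }\bv.
\end{equation}
Then \eqref{eq:mom} holds uniformly over all $(\bv,\bzero)$ in two cases. The first is regression, where $\E[(\ba^\top\bv)^2]\leq2g(\bv)+2g(\bzero)$. The second is classification in which each label has conditional probability at least a constant $p>0$ given $\bx$, where $\E[(\ba^\top\bv)^2]\leq g(\bv)/p$. In these two cases the conditional loss has second derivative at least $2\gamma$ almost everywhere, with $\gamma=1$ and $\gamma=p$ respectively. So a minimizer $\bv^*$ of $g$ satisfies
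\begin{equation}\label{eq:growth}
g(\bv^*+\bdelta)-g(\bv^*)\geq\gamma\,\E[(\ba^\top\bdelta)^2]\quad\text{for all }\bdelta.
\end{equation}
\end{remark}

The trace condition is far weaker than a bound on the condition number, as the first example shows.

\begin{example}
Let $N=\lceil m^{3/2}\rceil$, $\eta=m^{-1/8}$ and $\bu=(\sqrt{1-\eta^2}\,\be_J,\eta\bs)\in\reals^{2N}$. Here $\be_J$ is a uniformly random standard basis vector, and $\bs$ is independent and uniform on the unit sphere. Then $\norm{S}\leq1/N$, so $m\norm{S}\to0$. With high probability two examples share the same $J$, and then $\lambda_{\min}(G_m)\leq2\eta^2\to0$. However, only $O_P(\sqrt m)$ out of $2m$ examples share their $J$ with another, and the Gram matrix of the $\bs_i$ tends to $I$ in spectral norm. Hence $\Tr(G_{2m}^{-1})\leq(1+o_P(1))(2m+O_P(\sqrt m)/\eta^2)$, and condition 2 holds.
\end{example}

\begin{example}
Let $\lambda$ be the least eigenvalue of the Gram matrix of $2m$ unnormalized tails, so that $(G_{2m}^{-1})_{i,i}\leq\rho_i^2/\lambda$. Suppose the tail coordinates are i.i.d.\ copies of a fixed symmetric, nonzero variable of variance one, and $(d-k)/m\to\infty$. The Bai--Yin limit for the least singular value needs only two moments \citep{tikhomirov15}, and gives $\lambda\geq(1-o_P(1))(d-k)$. Condition 2 then follows from the law of large numbers, and $S=I/(d-k)$ by symmetry. Neither fact is affected by rescaling the tail.
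\end{example}

Under the conditions of Remark~\ref{rem:mom}, \thmref{thm:det} also yields a rate.

\begin{theorem}\label{thm:rate}
Let $\bv^*$ minimize $g$, and let $r=r_{(\bv^*,\bzero)}$. Suppose that for positive constants $\tau,\gamma,\sigma$, \eqref{eq:L4} and \eqref{eq:growth} hold, $\E[r^4]\leq\sigma^4$ and $\E[r^2\mid\bu]\leq\sigma^2$. Suppose also that $\max_i(G_{2m}^{-1})_{i,i}=O_P(1)$ and
\[
\omega:=\frac{k+\norm{\bv^*}^2}{m}+m\norm{S}\to0.
\]
Then $g(\hat\bw_{|k})-g(\bv^*)=O_P(\omega)$ and $\E[(\bx^\top\hat\bw-\bx_{|k}^\top\bv^*)^2/\rho^2]=O_P(\omega)$.
\end{theorem}

For isotropic tails and $\norm{\bv^*}^2=O(k)$, the rate is $k/m+m/d$. This is the order of the lower bound of \citet{bartlett} on the expected excess loss in well-specified Gaussian regression. For well-specified regression with anisotropic tails, finer bounds are known \citep{tsigler,lecue}.

\subsection{Necessity of the Conditions}

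\begin{theorem}\label{thm:converse}
Fix any sequence of distributions of the unit vector $\bu$. There are regression problems with $k=1$ and tail $\bu$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $m\norm{S}\not\to0$: we have $\E[y^2]=1$ and $\hat\bw$ exists, but $\E[(\bx^\top\hat\bw-\bx_{|k}^\top\hat\bw_{|k})^2]$ does not tend to $0$ in probability.
\item If $m\norm{S}\to0$ but $\frac1m\Tr(G_m^{-1})$ does not tend to $1$ in probability: we have $|y|\leq2$, $\E[x_1^2]\geq1$, $\E[x_1^4]=O(1)$ and $g(0)-\inf g\to0$. Yet for some constant $c>0$ and infinitely many $d$, with probability at least $c$, either $\hat\bw$ does not exist or $g(\hat\bw_{|k})-\inf g\geq c$.
\end{enumerate}
\end{theorem}

Call a sequence of problems \emph{regular} if $k=o(m)$, \eqref{eq:mom} holds with one constant for all $(\bv,\bzero)$, and some $\bv^\circ$ of norm $o(\sqrt m)$ has a uniformly bounded residual and satisfies $g(\bv^\circ)-\inf g\to0$. The problems in part (b) are regular by Remark~\ref{rem:mom}. Combining \thmref{thm:main} and \thmref{thm:converse} therefore gives an equivalence.

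\begin{corollary}\label{cor:iff}
Fix distributions of $\bu$ with $m\norm{S}\to0$. The following are equivalent.
\begin{enumerate}
\item For every integer $j\geq1$ and every regular sequence of problems with tail direction $\bu$, the predictor trained on $jm$ examples exists with high probability and satisfies $g(\hat\bw_{|k})-\inf g\toP0$.
\item For every integer $j\geq1$, $\frac{1}{jm}\Tr(G_{jm}^{-1})\toP1$.
\end{enumerate}
\end{corollary}

\section{The Scaling of the Dimension}\label{sec:dimension}

\subsection{A Pairwise Criterion}

Small pairwise inner products do not in general prevent linear dependence: the $m$ vertices of a centered regular simplex have inner products $-1/(m-1)$ and sum to zero. For i.i.d.\ vectors with $m\norm{S}\to0$, they do prevent it.

\begin{theorem}\label{thm:pair}
Suppose that $m\norm{S}\to0$, and that at least one of the following holds:
\begin{enumerate}[label=(\roman*)]
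\item $\log(m)\cdot\max_{1\leq i<i'\leq m}|\bu_i^\top\bu_{i'}|\toP0$.
\item $m^2\,\E|\bu_1^\top\bu_2|^q\to0$ for some constant $q>0$.
\end{enumerate}
Then $\max_i(G_{jm}^{-1})_{i,i}\toP1$ for every integer $j\geq1$. In particular, conditions 2 and 4 of Assumption~\ref{as:main} hold.
\end{theorem}

The proof follows the Gram--Schmidt process. Its main step (\lemref{lem:compare}) bounds the tail probabilities of $\bu_1^\top P\bu_2$ by those of $\bu_1^\top\bu_2$, for an arbitrary projection $P$. As a result, we need no information about the span of the earlier vectors.

\begin{remark}
The assumptions of \citet{shamir} imply $\Pr(\rho<c)=o(1/m)$ for a constant $c>0$. Together with his covariance assumption and $m\norm{E}\toP0$, this gives $m\norm{S}\to0$ and (i). In his classification theorem every fixed $(\bv,\bzero)$ is an admissible reference, and he shows that $\norm{\hat\bw_{|k}}=O_P(1)$. By Remark~\ref{rem:mom}, that theorem is then a special case of \thmref{thm:main}. The same is true of his regression theorem when $\rho$ is bounded below.
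\end{remark}

\begin{corollary}\label{cor:threshold}
Fix $q\geq2$, and consider tails such that for a constant $K$,
\begin{equation}\label{eq:q}
\left(\E|\bu^\top\bff|^q\right)^{1/q}\leq K/\sqrt{d-k}\quad\text{for all unit vectors }\bff.
\end{equation}
If $(d-k)/m^{\max\{1,4/q\}}\to\infty$, then the hypotheses of \thmref{thm:pair} hold. This scaling is sharp:
\begin{itemize}
\item If $d-k=O(m)$, then \thmref{thm:converse}(a) applies to every tail distribution.
\item If $d-k=O(m^{4/q})$, then for any $p\in(0,\frac12)$ there is a linearly separable problem with label noise $p$ that satisfies \eqref{eq:q}, in which the sample is not separable with probability bounded away from zero.
\end{itemize}
\end{corollary}

So $d\gg m$ suffices under four moments, and no smaller number of moments is enough for this.

\subsection{Implications for Benign Overfitting}

We now return to the setting in which \citet{shamir} draws conclusions about benign overfitting.

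\begin{corollary}\label{cor:benign}
Suppose $k$ and the law of $(\bx_{|k},\rho,y)$ do not depend on $d$. Assume that $\rho$ lies in a compact subset of $(0,\infty)$, that $\E\norm{\bx_{|k}}^4$ and $\E[y^4]$ are finite, and that $\E[\bx_{|k}\bx_{|k}^\top]$ is positive definite. Consider either regression, or classification in which a clean label $y_0$ is flipped independently with probability $p\in(0,\frac12)$. If $\bu$ satisfies the hypotheses of \thmref{thm:pair}, then $g$ has a unique minimizer $\bv^*$, and
\[
\E[(\bx^\top\hat\bw-\bx_{|k}^\top\bv^*)^2]\toP0.
\]
For classification with $\Pr(\bx_{|k}^\top\bv^*=0)=0$, we also have
\[
\Pr(y\bx^\top\hat\bw\leq0)\toP p+(1-2p)\Pr(y_0\bx_{|k}^\top\bv^*<0).
\]
\end{corollary}

In the last case, if the clean labels are separable by the head, then overfitting is benign exactly when $\bv^*$ separates them. This is the criterion studied by \citet{shamir}, and it now applies whenever $d/m\to\infty$ and the tail has four moments. His negative conclusion for regression extends to the same range: overfitting is not benign when the weighted and ordinary least squares solutions on the head differ.

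\section{Discussion}\label{sec:discussion}

The bias of interpolating predictors towards a weighted loss is controlled by an average: the mean inverse squared distance from one normalized tail to the span of the others. The extreme eigenvalues of the Gram matrix need not be well behaved, and the scaling $d\gg m$ known for Gaussian data holds for all tails with four moments.

Several questions remain. Our converse for the trace condition uses regression problems, and a weaker condition might suffice for classification alone. We do not know whether $G_{2m}$ can be replaced by $G_m$ in \thmref{thm:main}, or whether the factor $\log m$ in \thmref{thm:pair}(i) can be dropped. Finally, our statistical results hold in probability, and we have not tried to optimize their dependence on the confidence level.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of \thmref{thm:det}}

Let $\bz^*=UG^{-1}\br$ and $\bh=\bz^*-U\br$, so that $\norm{\bh}^2=\br^\top A\br$ by \eqref{eq:A}. Since $\bu_i^\top\bz^*=r_i$, the point $\tilde\bw=(\bv,\bz^*)$ is feasible, and $\hat\bw$ exists.

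Put $\bDelta=\hat\bw_{|d-k}-\bz^*$ and $s_i=\ba_i^\top\hat\bdelta+\bu_i^\top\bDelta$. The number $\ba_i^\top\bv+r_i$ is the projection of $\ba_i^\top\bv$ on $C_i$, and $\ba_i^\top\bv+r_i+s_i\in C_i$ because $\hat\bw$ is feasible. Hence $r_is_i\geq0$.

As $\hat\bw$ is the least-norm point of a convex set containing $\tilde\bw$, we have $\hat\bw^\top(\hat\bw-\tilde\bw)\leq0$. This reads
\[
\norm{\hat\bdelta}^2+\norm{\bDelta}^2\leq-\bv^\top\hat\bdelta-\bh^\top\bDelta-\sum_ir_i\,\bu_i^\top\bDelta.
\]
Substitute $\bu_i^\top\bDelta=s_i-\ba_i^\top\hat\bdelta$, multiply by two, and use $2|\bv^\top\hat\bdelta|\leq\norm{\bv}^2+\norm{\hat\bdelta}^2$ and $2|\bh^\top\bDelta|\leq\norm{\bh}^2+\norm{\bDelta}^2$. We get
\begin{equation}\label{eq:vi}
\norm{\bDelta}^2+2\sum_ir_is_i\leq\norm{\bv}^2+\br^\top A\br+2\sum_ir_i\,\ba_i^\top\hat\bdelta.
\end{equation}
Feasibility also gives $\dist(\ba_i^\top\hat\bw_{|k},C_i)\leq|\bu_i^\top\hat\bw_{|d-k}|=|r_i+\bu_i^\top\bDelta|$, so $D_i(\hat\bdelta)\leq(\bu_i^\top\bDelta)^2+2r_is_i$. Applying Cauchy--Schwarz twice,
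\[
\sum_i\sqrt{D_i(\hat\bdelta)}\leq\sqrt m\,\kappa\norm{\bDelta}+\sqrt m\Big(2\sum_ir_is_i\Big)^{1/2}\leq\sqrt{m(1+\kappa^2)}\,\Big(\norm{\bDelta}^2+2\sum_ir_is_i\Big)^{1/2}.
\]
The theorem follows from this and \eqref{eq:vi}.

\subsection{Proof of \thmref{thm:main}}

We need three lemmas. The first and third use the ghost sample and random exchanges of Vapnik and Chervonenkis.

Draw $m$ further examples. Let $U_1,U_2$ hold the tail directions of the real and ghost samples, and let $\br_1,\br_2$ hold the residuals of $\bw^\circ$ on them. Let $\Pi$ be the projection on the range of $U_1$. Put $\bz^*=U_1G_m^{-1}\br_1$ and
\[
\Gamma=\frac1m\sum_{i=1}^{2m}r_i^2\,(A_{2m})_{i,i}.
\]

\begin{lemma}\label{lem:ghost}
When $G_{2m}$ is invertible, $\bz^*=\Pi(U_1\br_1-U_2\br_2+\be)$ for a random vector $\be$. For every $K>0$, the probability that $G_{2m}$ is invertible and $\norm{\be}^2>2Km\Gamma$ is at most $1/K$.
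\end{lemma}
\begin{proof}
Let $U=[U_1~U_2]$, $\bb=(\br_1,-\br_2)$, $\bar\bz=UG_{2m}^{-1}\bb$ and $\be=\bar\bz-U\bb$. Since $U_1^\top\bar\bz=\br_1$, we have $\bz^*=\Pi\bar\bz$, which is the stated identity. By \eqref{eq:A}, $\norm{\be}^2=\bb^\top A\bb$ with $A=A_{2m}$.

Write $\bb=\sum_{i\leq m}\bb_i$, where $\bb_i$ is supported on coordinates $i$ and $m+i$. Draw independent uniform signs $\epsilon_i$, and exchange examples $i$ and $m+i$ whenever $\epsilon_i=-1$. This preserves the law of the sample, the invertibility of $G_{2m}$ and the value of $\Gamma$. It turns $\bb^\top A\bb$ into $(\sum_i\epsilon_i\bb_i)^\top A(\sum_i\epsilon_i\bb_i)$. The mean of this over the signs is $\sum_i\bb_i^\top A\bb_i$, which is at most $2m\Gamma$ because $A$ is positive semidefinite. Markov's inequality completes the proof.
\end{proof}

Assumption~\ref{as:main} implies $\Gamma\toP0$. Indeed, $\Tr(A_{2m})=o_P(m)$ by condition 2. If $\E[r^2\mid\bu]\leq\sigma^2$, then $\E[\Gamma\mid U_1,U_2]\leq\sigma^2\Tr(A_{2m})/m$. Under the other alternative in condition 4, for any $M$,
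\[
\Gamma\leq \frac{M^2\,\Tr(A_{2m})}{m}+\max_i(G_{2m}^{-1})_{i,i}\cdot\frac1m\sum_ir_i^2\mathbf{1}(|r_i|>M),
\]
and we use condition 3.

Next, let $\lambda_i$ be the eigenvalues of $G_{2m}$. By Cauchy--Schwarz,
\[
\norm{G_{2m}-I}_*^2\leq\sum_i\lambda_i\cdot\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}=2m\,\Tr(A_{2m})=o_P(m^2).
\]
Since $\norm{G_{2m}-I}_*\leq4m$ always, it follows that
\begin{equation}\label{eq:nuc}
\E\norm{G_{2m}-I}_*=o(m).
\end{equation}
In particular $2m\norm{S}\leq\E\norm{G_{2m}}=o(m)$, so $\norm{S}\to0$.

\begin{lemma}\label{lem:norm}
Under Assumption~\ref{as:main}, $\norm{\bz^*}/\sqrt m\leq\sqrt{L(\bw^\circ)}+o_P(1)$.
\end{lemma}
\begin{proof}
Let $\bmu=\E[r\bu]$ and $V_j=U_j\br_j-m\bmu$. Let $\bff=\bz^*/\norm{\bz^*}$, with $\bff=\bzero$ if this is undefined. Then $\bff$ depends only on the real sample, and $\Pi\bff=\bff$. By \lemref{lem:ghost},
\[
\norm{\bz^*}=\bff^\top(V_1-V_2+\be)\leq\norm{V_1}+|\bff^\top V_2|+o_P(\sqrt m).
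\]
Fix $M$, and define $V_j'$ like $V_j$ with $r'=r\mathbf{1}(|r|\leq M)$ in place of $r$. Then $\E\norm{V_j-V_j'}^2\leq m\E[r^2\mathbf{1}(|r|>M)]$.

Each $V_j'$ is a sum of $m$ independent copies of $X=r'\bu-\E[r'\bu]$. This vector satisfies $\norm{X}\leq2M$, $\E\norm{X}^2\leq L(\bw^\circ)$ and $\E[XX^\top]\preceq M^2S$. Hence $\E[(\bff^\top V_2')^2]\leq mM^2\norm{S}=o(m)$. Moreover,
\[
\norm{V_1'}^2=\sum_i\norm{X_i}^2+\sum_{i\neq i'}X_i^\top X_{i'}.
\]
The first sum has mean at most $mL(\bw^\circ)$ and variance at most $16M^4m$. The second has second moment at most $2m^2M^4\Tr(S^2)=o(m^2)$. So $\norm{V_1'}^2\leq mL(\bw^\circ)+o_P(m)$. Now let $M\to\infty$ and use condition 3.
\end{proof}

\begin{lemma}\label{lem:gen}
Suppose $k/m\to0$ and \eqref{eq:nuc} holds. Let $\bw=(\bv,\bz)$ be any function of the training sample with $\norm{\bz}^2=O_P(m)$. Then for every constant $B$,
\[
\sqrt{L_B(\bw)}\leq\sqrt{\hat\E[\min\{r_\bw^2,B^2\}]}+\frac{\norm{\bz}}{\sqrt m}+o_P(1).
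\]
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and an integer $J\geq1$. Call the training sample block $0$, and draw independent blocks $1,\ldots,J$ of size $m$. Let $\bar U$ and $\bar G$ refer to all $(J+1)m$ examples. Each $m\times m$ block of $\bar G-I$ is a submatrix of a copy of $G_{2m}-I$, so $\E\norm{\bar G-I}_*=o(m)$.

Let $H$ be spanned by the eigenvectors of $\bar G$ with eigenvalue above $1+\epsilon$, and let $\mathcal{T}=H+\{(\ba_i^\top\bv')_i:\bv'\in\reals^k\}$. Then
\[
\dim\mathcal{T}\leq k+\norm{\bar G-I}_*/\epsilon=o_P(m).
\]
Let $\bzeta$ be the projection of $\bar U^\top\bz$ on $H^\perp$. The predictions of $\bw$ on all the examples can be written as
\[
(\ba_i^\top\bv+\bu_i^\top\bz)_i=\bt^*+\bzeta,\qquad \bt^*\in\mathcal{T},\qquad\norm{\bzeta}^2\leq(1+\epsilon)\norm{\bz}^2.
\]

Let $F_j(\bt)$ be the average of $\min\{\dist(t_i,C_i),B\}^2$ over block $j$. We claim that for each $j\geq 1$,
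\begin{equation}\label{eq:vc}
\sup_{\bt\in\mathcal{T}}|F_j(\bt)-F_0(\bt)|\toP0.
\end{equation}
Since $\min\{x,B\}^2=\int_0^B2s\mathbf{1}(x>s)\,ds$ for $x\geq0$, it is enough to compare the two block averages of $\mathbf{1}(\dist(t_i,C_i)>s)$, uniformly over $\bt\in\mathcal{T}$ and $s\geq0$.

These $2m$ indicators are determined by which of at most $4m$ affine functions of $(\bt,s)$ are positive, one function for each finite endpoint of a $C_i$. By Sauer's lemma, the number of possible patterns is at most $\sum_{l\leq\dim\mathcal{T}+2}\binom{4m}{l}=\exp(o_P(m))$. Now exchange the $i$-th examples of blocks $0$ and $j$ with probability $\frac12$, independently over $i$. This preserves the law of the data, and only permutes the coordinates of $\mathcal{T}$ and of the patterns. Given the data and one pattern, Hoeffding's inequality shows that the two averages differ by more than $\eta$ with probability at most $2\exp(-m\eta^2/2)$. A union bound proves \eqref{eq:vc}.

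Let $\tilde L$ be the average of $\min\{r_\bw^2,B^2\}$ over blocks $1,\ldots,J$. These blocks are independent of $\bw$, so $\tilde L-L_B(\bw)\toP0$. The map $t\mapsto\min\{\dist(t,C_i),B\}$ is $1$-Lipschitz, so the triangle inequality gives
\[
\sqrt{\tilde L}\leq\Big(\frac1J\sum_{j=1}^JF_j(\bt^*)\Big)^{1/2}+\frac{\norm{\bzeta}}{\sqrt{Jm}},\qquad
\sqrt{F_0(\bt^*)}\leq\sqrt{\hat\E[\min\{r_\bw^2,B^2\}]}+\frac{\norm{\bzeta}}{\sqrt m}.
\]
With \eqref{eq:vc}, this proves the lemma with $\norm{\bz}$ multiplied by $(1+J^{-1/2})\sqrt{1+\epsilon}$. As $J$ and $\epsilon$ are arbitrary and $\norm{\bz}=O_P(\sqrt m)$, the lemma follows.
\end{proof}

We can now prove the theorem. With high probability $G_{2m}$ is invertible, and then $\bw^\circ+(\bzero,\bz^*)$ is feasible. So $\hat\bw$ exists and $\norm{\hat\bw}\leq\norm{\bw^\circ}+\norm{\bz^*}$. Since $L(\bw^\circ)$ is bounded, \lemref{lem:norm} gives the first claim in (a). The training residuals of $\hat\bw$ vanish, so \lemref{lem:gen} gives the second.

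For (b), the first expression equals $\E[(\bu^\top\hat\bw_{|d-k})^2]\leq\norm{S}\norm{\hat\bw}^2\toP0$. Its square root bounds the difference between $\sqrt{L_B((\hat\bw_{|k},\bzero))}$ and $\sqrt{L_B(\hat\bw)}$, which gives the second claim.

For (c), let $M=1+\sup_dL(\bw^\circ)$ and $\lambda=\min\{1,M/L(\bw)\}$. For $x\geq0$ we have $\min\{x,B^2\}\geq\lambda x-\lambda^2x^2/(4B^2)$. Also $\lambda(1+L(\bw))\leq1+M$. So on the event $\E[r_\bw^4]\leq K(1+L(\bw))^2$,
\[
\min\{L(\bw),M\}\leq L_B(\bw)+\frac{K(1+M)^2}{4B^2}.
\]
Choose $K$ so that this event has probability close to $1$, and then choose $B$ large. Since $M\geq L(\bw^\circ)+1$, we obtain $L(\bw)\leq L(\bw^\circ)+o_P(1)$.

\subsection{Proof of \thmref{thm:rate}}\label{app:rate}

We apply \thmref{thm:det} with $\bv=\bv^*$, and localize in the manner of \citet{mendelson}. We use the following consequence of symmetrization and contraction \citep[Ch.~4 and 6]{ledoux}. If $(\bs_i,\phi_i)$ are i.i.d.\ pairs of a vector and a $1$-Lipschitz function vanishing at $0$, then
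\begin{equation}\label{eq:contr}
\E\sup_{\norm{\bff}\leq R}\pm(\hat\E-\E)[\phi(\bs^\top\bff)]\leq2R\sqrt{\E\norm{\bs}^2/m}\qquad\text{for each choice of sign.}
\end{equation}
Let $\Sigma=\E[\ba\ba^\top]$ and $\norm{\bdelta}_\Sigma^2=\bdelta^\top\Sigma\bdelta$. Inverses of $\Sigma$ are taken on its range, which contains $\ba$ almost surely.

\textbf{The right-hand side.} Taking $\phi=|\cdot|$ and $\bs=\bu$ in \eqref{eq:contr} gives $\E[\kappa]\leq2+\sqrt{m\norm{S}}$.

Optimality of $\bv^*$ gives $\E[r\ba]=\bzero$. By Cauchy--Schwarz in each coordinate and \eqref{eq:L4},
\[
\E\norm{\Sigma^{-1/2}\hat\E[r\ba]}^2=\frac1m\E[r^2\norm{\Sigma^{-1/2}\ba}^2]\leq\frac{\sigma^2\tau^2k}{m}.
\]

Next, use \lemref{lem:ghost} with $\bw^\circ=(\bv^*,\bzero)$. By \eqref{eq:A},
\[
\br_1^\top A_m\br_1=\norm{\bz^*-U_1\br_1}^2\leq2\norm{\be}^2+2\norm{\Pi U_2\br_2}^2.
\]
Since $\E[r_i^2\ell_i]\leq2m\sigma^2\norm{S}$ and $\max_i(G_{2m}^{-1})_{i,i}=O_P(1)$, \eqref{eq:A} gives $\Gamma=O_P(m\norm{S})$. Hence $\norm{\be}^2=O_P(m^2\norm{S})$. The projection $\Pi$ has rank at most $m$ and is independent of the ghost sample, and $\norm{\E[r\bu]}^2\leq\sigma^2\norm{S}$. Therefore
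\[
\E\norm{\Pi U_2\br_2}^2\leq m\sigma^2\,\E[\Tr(\Pi S)]+m^2\norm{\E[r\bu]}^2\leq2\sigma^2m^2\norm{S}.
\]
Combining these bounds, there is a random variable $W=O_P(1)$ such that
\begin{equation}\label{eq:upper}
\left(\hat\E\sqrt{D(\hat\bdelta)}\right)^2\leq W\left(\omega+\sqrt\omega\,\norm{\hat\bdelta}_\Sigma\right).
\end{equation}

\textbf{The left-hand side.} For fixed $\bdelta$ we have $\E[D(\bdelta)]=g(\bv^*+\bdelta)-g(\bv^*)\geq\gamma\norm{\bdelta}_\Sigma^2$ and $\E[D(\bdelta)^2]\leq\tau^4\norm{\bdelta}_\Sigma^4$. H\"older's inequality $\E[D]\leq(\E\sqrt D)^{2/3}(\E[D^2])^{1/3}$ then gives $\E\sqrt{D(\bdelta)}\geq c\norm{\bdelta}_\Sigma$, where $c=\gamma^{3/2}/\tau^2$.

A nonnegative function $\psi$ on $\reals$ with $2$-Lipschitz derivative satisfies $(\psi')^2\leq4\psi$. So $\sqrt{D(\bdelta)}$ is a $1$-Lipschitz function of $\ba^\top\bdelta$. Fix $K\geq1$ and let $R=K\sqrt\omega$. Apply \eqref{eq:contr} with $\bs=\Sigma^{-1/2}\ba$, followed by Markov's inequality. As $k/m\to0$, with high probability $\hat\E\sqrt{D(\bdelta)}\geq cR/2$ for all $\bdelta$ with $\norm{\bdelta}_\Sigma=R$.

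On this event, suppose that $\norm{\hat\bdelta}_\Sigma=\lambda R$ with $\lambda\geq1$. Convexity and $D(\bzero)=0$ give $D(\hat\bdelta)\geq\lambda D(\hat\bdelta/\lambda)$. So \eqref{eq:upper} implies $\lambda c^2K^2\omega/4\leq W\omega(1+\lambda K)$, and hence $W\geq c^2K/8$. This has small probability when $K$ is large. We conclude that $\norm{\hat\bdelta}_\Sigma^2=O_P(\omega)$.

The first claim follows from $g(\hat\bw_{|k})-g(\bv^*)\leq\norm{\hat\bdelta}_\Sigma^2$. The second quantity in the theorem is at most $2\norm{\hat\bdelta}_\Sigma^2+2\norm{S}\norm{\hat\bw}^2$. Finally, $\norm{\hat\bw}^2\leq\norm{\bv^*}^2+2\norm{U_1\br_1}^2+2\br_1^\top A_m\br_1=O_P(m)$, because $\E\norm{U_1\br_1}^2\leq\sigma^2(m+m^2\norm{S})$.

\subsection{Proof of \thmref{thm:converse}}

\textbf{Part (a).} Let $s=\norm{S}$, and let $\bff$ be a unit top eigenvector of $S$. Take $x_1=0$ and $y=\bu^\top\bff/\sqrt s$. Then $\hat\bw_{|d-k}=\Pi\bff/\sqrt s$, where $\Pi$ projects on the span of the training tails. Hence
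\[
\E[(\bu^\top\hat\bw_{|d-k})^2]\geq s\,(\bff^\top\hat\bw_{|d-k})^2=\norm{\Pi\bff}^4.
\]
The vector $\bh=\frac{1}{1+ms}\sum_i(\bu_i^\top\bff)\bu_i$ lies in that span, so $\norm{\Pi\bff}^2\geq2\bff^\top\bh-\norm{\bh}^2$. Averaging over the sample,
\[
\E\norm{\Pi\bff}^2\geq\frac{2ms}{1+ms}-\frac{ms+m^2s^2}{(1+ms)^2}=\frac{ms}{1+ms}.
\]
As $\norm{\Pi\bff}\leq1$ and $ms\not\to0$, $\norm{\Pi\bff}$ does not tend to $0$ in probability.

\textbf{Part (b).} For $\btheta\in\reals^{d-1}$, consider the problem
\[
x_1=\xi-\sqrt\ee\,\bu^\top\btheta,\qquad y=\xi+\sin(\bu^\top\btheta),
\]
where $\xi$ is an independent uniform sign. We draw $\btheta\sim\mathcal{N}(\bzero,I)$ for now, and fix it at the end.

\emph{The population problem.} Gebelein's inequality states that $|\mathrm{Cov}(\phi(Z),\phi(Z'))|\leq|c|\,\mathrm{Var}(\phi(Z))$ for jointly normal standard variables with correlation $c$. So the variance over $\btheta$ of $\E_\bu[\phi(\bu^\top\btheta)]$ is at most $\sqrt{\norm{S}}\,\mathrm{Var}(\phi(Z))\to0$. We apply this to $\phi(t)=t\sin t$, whose Gaussian mean is $\ee^{-1/2}$, and to $\phi(t)=t^4$. It follows that for some sequence $\epsilon_d\to0$, with high probability $\btheta$ is \emph{good}, meaning that $|\E[yx_1]|\leq\epsilon_d$ and $\E_\bu[(\bu^\top\btheta)^4]\leq4$.

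We always have $\E[x_1^2]\geq1$. For good $\btheta$, the minimizer $v^*=\E[yx_1]/\E[x_1^2]$ of $g$ tends to $0$, the stated moment bounds hold, and $g(0)-\inf g\to0$. Moreover, $g(v)-\inf g\geq(v-v^*)^2$.

\emph{The sample.} Let $G=G_m$, $T=\Tr(G^{-1})$, $\bt=U^\top\btheta$ and $\bh=(\sin t_i)_i$. The heads and labels
\[
\ba^\pm=\pm\bxi-\sqrt\ee\,\bt\in\reals^m,\qquad\by^\pm=\pm\bxi+\bh\in\reals^m
\]
define two samples with the same law. Let $v^\pm$ be the first coordinates of their min-norm predictors, when these exist. By hypothesis there is $\delta\in(0,1)$ such that, along a subsequence, one of the following two events has probability at least $\delta$.

\emph{Case 1: $G$ is singular.} Choose $\bb\neq\bzero$, as a function of $U$, with $U\bb=\bzero$. Then $\bb^\top\bt=0$, and $\bb^\top\bxi\neq0$ with conditional probability at least $\frac12$. If both predictors exist, multiplying the constraints by $\bb^\top$ gives $\pm v^\pm\,\bb^\top\bxi=\pm\bb^\top\bxi+\bb^\top\bh$, so $v^++v^-=2$. Thus one of the predictors fails to exist or has first coordinate at least $1$.

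\emph{Case 2: $(1+\delta)m\leq T<\infty$.} We condition on this event. Minimizing $v^2+(\by^\pm-v\ba^\pm)^\top G^{-1}(\by^\pm-v\ba^\pm)$ gives
\[
v^\pm=\frac{(\ba^\pm)^\top G^{-1}\by^\pm}{1+(\ba^\pm)^\top G^{-1}\ba^\pm}.
\]
The two numerators have average $N-M$, where $N=\bxi^\top G^{-1}\bxi$ and $M=\sqrt\ee\,\bt^\top G^{-1}\bh$. Both denominators are at most $1+2N+2\ee\,\bt^\top G^{-1}\bt$, and $\bt^\top G^{-1}\bt$ has the $\chi^2_m$ distribution. Note that $\norm{G}_F^2=O_P(m)$, since its unconditional mean is at most $m+m^2\norm{S}$.

We first estimate $N$. Given $U$, the form $\bxi^\top G\bxi$ has mean $m$ and variance at most $2\norm{G}_F^2$. Hence $N=m+Y+o_P(m)$, where $Y=\bxi^\top A\bxi$. Given $U$, the variable $Y\geq0$ has mean $T-m$ and second moment at most $3(T-m)^2$. By the Paley--Zygmund inequality, with probability at least $\frac1{12}$,
\begin{equation}\label{eq:Y}
Y\geq\frac{T-m}{2}\geq\frac{\delta T}{4}\geq\frac{\delta m}{4}.
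\end{equation}

We next estimate $M$. Write $M=\btheta^\top\bz(\btheta)$ with $\bz(\btheta)=\sqrt\ee\,UG^{-1}\bh$. The Jacobian of $\bz$ is $J=\sqrt\ee\,UG^{-1}\mathrm{diag}(\cos t_i)U^\top$. For a smooth map that is bounded and has bounded Jacobian, the second-order Stein identity \citep{bellec} states that
\[
\E_{\btheta}[(\btheta^\top\bz-\Tr J)^2]=\E_{\btheta}\norm{\bz}^2+\E_{\btheta}[\Tr(J^2)].
\]
Here $\Tr(J^2)=\ee\sum_i\cos^2t_i\leq\ee m$. The matrix $\E_{\btheta}[\bh\bh^\top]$ has entries $\ee^{-1}\sinh(G_{i,j})$, so its spectral norm is at most $\norm{G}_F$, and $\E_{\btheta}\norm{\bz}^2\leq\ee\,T\norm{G}_F$. Finally, $\Tr J=\sqrt\ee\sum_i\cos t_i$ has mean $m$ and variance $\sum_{i,j}(\cosh (G_{i,j})-1)\leq\norm{G}_F^2$. Since $T\geq m$, these bounds give $M=m+o_P(T)$.

So on the event in \eqref{eq:Y}, apart from a set of vanishing probability, $N-M\geq Y/2$ and both denominators are at most $2Y+8m$. Then
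\[
\max\{v^+,v^-\}\geq\frac{Y/2}{2Y+8m}\geq\frac{\delta}{68}.
\]

\emph{Conclusion.} The two samples have the same law. In both cases, therefore, with probability at least $\delta/24-o(1)$ over $\btheta$ and the sample, either $\hat\bw$ does not exist or $\hat w_1\geq\delta/68$. Hence for all large $d$ in the subsequence, some good $\btheta$ makes this probability at least $\delta/30$. Fix such a $\btheta$, and any good $\btheta$ for the remaining large $d$. Since $g(\hat w_1)-\inf g\geq(\hat w_1-v^*)^2$ and $v^*\to0$, the claim follows.

\subsection{Proof of \thmref{thm:pair}}

The following comparison for a pair of i.i.d.\ vectors is in the spirit of the inequalities of \citet{alon}.

\begin{lemma}\label{lem:compare}
Let $\bu,\bu'$ be i.i.d.\ unit vectors, and let $P$ be a fixed symmetric matrix with $\norm{P}\leq1$. For every $t>0$,
\[
\Pr(|\bu^\top P\bu'|>t)\leq\frac{8}{t^2}\Pr\left(|\bu^\top\bu'|>\frac{t^2}{2}\right).
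\]
\end{lemma}
\begin{proof}
Let $\nu$ be the law of $\bu$. For a unit vector $\bff$, let $N(\bff)=\{\bs:|\bff^\top P\bs|>t\}$. If $Q\subseteq N(\bff)$ is measurable, then
\[
t^2\nu(Q)^2\leq\Big\|\int_Q\mathrm{sign}(\bff^\top P\bs)\,\bs\,d\nu(\bs)\Big\|^2\leq\E\left[|\bu^\top\bu'|\,\mathbf{1}(\bu,\bu'\in Q)\right].
\]
Pairs with $|\bu^\top\bu'|\leq t^2/2$ contribute at most $t^2\nu(Q)^2/2$ to the right-hand side. Hence
\begin{equation}\label{eq:cell}
\nu(Q)^2\leq\frac{2}{t^2}\Pr\left(\bu,\bu'\in Q,~|\bu^\top\bu'|>\frac{t^2}{2}\right).
\end{equation}

We now choose such sets greedily. Let $R_1$ be the unit sphere. Given $R_j$, let $\alpha_j=\sup_{\bff}\nu(N(\bff)\cap R_j)$. Choose $Q_j=N(\bff_j)\cap R_j$ with $\nu(Q_j)\geq\alpha_j/2$, and put $R_{j+1}=R_j\setminus Q_j$. The $Q_j$ are disjoint, so $\alpha_j\to0$.

Consider the pairs with $|\bu^\top P\bu'|>t$. Those with both points in $\bigcap_jR_j$ have probability at most $\inf_j\alpha_j=0$. For any other pair there is a $j$ such that one point lies in $Q_j$ and the other in $R_j$. Therefore
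\[
\Pr(|\bu^\top P\bu'|>t)\leq\sum_j2\nu(Q_j)\alpha_j\leq4\sum_j\nu(Q_j)^2.
\]
Summing \eqref{eq:cell} over the disjoint sets $Q_j$ proves the lemma.
\end{proof}

\textbf{Step 1: a common form of (i) and (ii).} We claim that there are a constant $q>0$ and a positive sequence $\eta=o(1/\log m)$ with
\begin{equation}\label{eq:beta}
\beta:=\E\left[|\bu_1^\top\bu_2|^q\,\mathbf{1}(|\bu_1^\top\bu_2|>\eta)\right]=o(m^{-2}).
\end{equation}
Under (ii), take $\eta=1/m$. Under (i), take $q=2$, and choose $\eta=o(1/\log m)$ so that
\[
W=\sum_{i<i'\leq m}(\bu_i^\top\bu_{i'})^2\,\mathbf{1}(|\bu_i^\top\bu_{i'}|>\eta)
\]
vanishes with high probability. Each summand is at most $1$, and has conditional mean at most $\norm{S}$ given either of its two vectors. Separating disjoint, equal and overlapping pairs gives $\E[W^2]\leq(\E W)^2+(1+2m\norm{S})\E W$. By Cauchy--Schwarz,
\[
\Pr(W>0)\geq\frac{\E W}{\E W+1+2m\norm{S}}.
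\]
Hence $\E W=\binom m2\beta\to0$.

\textbf{Step 2: a tail bound.} Let $n=jm$ and fix $\epsilon\in(0,\frac14]$. Let $P_i$ be the projection on the orthogonal complement of $\bu_1,\ldots,\bu_i$. For an independent copy $\bu$, put $X_i=(\bu^\top P_{i-1}\bu_i)^2\in[0,1]$. We show that
\begin{equation}\label{eq:pi}
\pi:=\Pr\Big(\sum_{i\leq n}X_i>\epsilon\Big)=o(1/n).
\end{equation}
Let $\mathcal{F}_i$ be generated by $\bu,\bu_1,\ldots,\bu_i$. Then $\E[X_i\mid\mathcal{F}_{i-1}]\leq\norm{S}$.

Let $\Lambda$ be the largest integer with $2^{-\Lambda}\geq2\eta$. Split $X_i=\sum_{l=0}^\Lambda X_i^l$, where $X_i^l=X_i\mathbf{1}(2^{-l-1}<X_i\leq2^{-l})$ for $l<\Lambda$, and $X_i^\Lambda=X_i\mathbf{1}(X_i\leq2^{-\Lambda})$. Define
\[
Z_t^l=\sum_{i\leq t}\left(X_i^l-2\E[X_i^l\mid\mathcal{F}_{i-1}]\right).
\]
Since $\ee^x\leq1+2x$ on $[0,1]$, the process $\exp(2^lZ_t^l)$ is a supermartingale starting at $1$. We have $\sum_iX_i\leq\sum_lZ_n^l+2n\norm{S}$, and $2n\norm{S}\leq\epsilon/4$ for large $d$. So the event in \eqref{eq:pi} implies that $Z_n^\Lambda>\epsilon/4$, or that $Z_n^l>\epsilon2^{-l/2}/8$ for some $l<\Lambda$.

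The first possibility has probability at most $\exp(-2^\Lambda\epsilon/4)\leq\exp(-\epsilon/(16\eta))=o(1/n)$.

For $l<\Lambda$, let $\tau$ be the first $i$ with $X_i^l>0$. If $Z_n^l>0$ then $\tau\leq n$, and in that case $\exp(2^lZ_\tau^l)\leq\ee$. Optional stopping and Markov's inequality give
\[
\Pr\left(Z_n^l>\epsilon2^{-l/2}/8\right)\leq\exp\left(1-\epsilon2^{l/2}/8\right)\Pr(\tau\leq n).
\]
Now apply \lemref{lem:compare} to $\bu$ and $\bu_i$, conditionally on $P_{i-1}$. As $2^{-l-2}\geq\eta$,
\[
\Pr(\tau\leq n)\leq\sum_{i\leq n}\Pr(X_i>2^{-l-1})\leq n\,2^{l+4}\Pr(|\bu_1^\top\bu_2|>2^{-l-2})\leq n\,2^{l+4+q(l+2)}\beta.
\]
The series $\sum_{l\geq0}2^{l+4+q(l+2)}\exp(1-\epsilon2^{l/2}/8)$ converges, and $n\beta=o(1/n)$ by \eqref{eq:beta}. This proves \eqref{eq:pi}.

\textbf{Step 3: Gram--Schmidt.} Let $s_i=\norm{P_{i-1}\bu_i}^2$. If $s_1,\ldots,s_t\geq\frac12$, then the vectors $P_{i-1}\bu_i/\sqrt{s_i}$, $i\leq t$, form an orthonormal basis of the span of $\bu_1,\ldots,\bu_t$. So for every $\bff$,
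\begin{equation}\label{eq:gs}
\norm{(I-P_t)\bff}^2\leq2\sum_{i\leq t}(\bff^\top P_{i-1}\bu_i)^2.
\end{equation}
If $t+1$ is the first index with $s_{t+1}<\frac12$, then the sum in \eqref{eq:gs} exceeds $\frac14$ for $\bff=\bu_{t+1}$. For each $t$ this has probability at most $\pi$. Hence $s_1,\ldots,s_n\geq\frac12$ with probability at least $1-n\pi$, and then $G_n$ is invertible.

Deleting one vector $\bu_i$ from the sequence can only increase the numbers $s_{i'}$ of the others. So on the same event, \eqref{eq:gs} applies to each of the $n$ shortened sequences, with $\bff$ the deleted vector. It shows that $\ell_i$ is at most twice a sum that exceeds $\epsilon$ with probability at most $\pi$. Thus, with probability at least $1-2n\pi\to1$, we have $\max_i\ell_i\leq2\epsilon$ and $\max_i(G_n^{-1})_{i,i}\leq1/(1-2\epsilon)$. As $\epsilon$ is arbitrary, the theorem follows.

\subsection{Proof of Corollary~\ref{cor:threshold}}

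Write $d'=d-k$. \eqref{eq:q} gives $\norm{S}\leq K^2/d'$ and, by conditioning on $\bu_2$, $\E|\bu_1^\top\bu_2|^q\leq K^q(d')^{-q/2}$. This proves sufficiency. If $d'=O(m)$, then $m\norm{S}\geq m/d'$ is bounded away from zero.

Now suppose $d'=O(m^{4/q})$, and let $N=m^2$. By Chevet's inequality \citep[Ch.~3]{ledoux}, an $N\times d'$ standard Gaussian matrix has expected $\ell_2\to\ell_q$ operator norm at most $c_q(\sqrt{d'}+N^{1/q})$, where $c_q$ depends only on $q$. By Jensen's inequality the same holds for a matrix of independent signs, with a larger constant. Fix a sign matrix that obeys this bound, and let $\bu$ be a uniformly random row divided by $\sqrt{d'}$. For every unit vector $\bff$,
\[
(\E|\bu^\top\bff|^q)^{1/q}=O\left(N^{-1/q}+1/\sqrt{d'}\right)=O(1/\sqrt{d'}),
\]
so \eqref{eq:q} holds.

Let the tail be $\bu$, let $x_1$ be an independent uniform sign, and let any other head coordinates be zero. Let $y$ be $x_1$ flipped with probability $p$. With probability tending to $1-\ee^{-1/2}$, two of the $m$ examples use the same row. Given this, the first such pair has equal heads and opposite labels with probability $p(1-p)$. No predictor fits both examples.

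\subsection{Proof of Corollary~\ref{cor:benign}}

The assumptions imply \eqref{eq:L4}, and that $\E[\ba\ba^\top]$ is positive definite. By Remark~\ref{rem:mom}, the fixed function $g$ is strongly convex and \eqref{eq:mom} holds. The residual of its minimizer $\bv^*$ has a finite fourth moment. So by \thmref{thm:pair}, Assumption~\ref{as:main} holds with $\bw^\circ=(\bv^*,\bzero)$.

\thmref{thm:main} and \eqref{eq:growth} now give $\hat\bw_{|k}\toP\bv^*$. Since $\rho$ is bounded, \thmref{thm:main}(b) then gives $\epsilon_d:=\E[(\bx^\top\hat\bw-\bx_{|k}^\top\bv^*)^2]\toP0$.

For any $t>0$, the signs of $\bx^\top\hat\bw$ and $\bx_{|k}^\top\bv^*$ differ on a fresh example with probability at most $\Pr(|\bx_{|k}^\top\bv^*|\leq t)+\epsilon_d/t^2$. Letting $d\to\infty$ and then $t\to0$ shows that
\[
\Pr(y\bx^\top\hat\bw\leq0)\toP\Pr(y\bx_{|k}^\top\bv^*<0)=p+(1-2p)\Pr(y_0\bx_{|k}^\top\bv^*<0).
\]

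\end{document}
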